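# On the Chvátal rank of polytopes in the 0/1 cube without half-integral points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope in the $n$-dimensional 0/1 cube that is still non-empty after $n$ iterations of the Chvátal–Gomory procedure contains an integral point. We ask what fewer iterations guarantee. We show that a polytope in the cube that survives $\lceil n/2\rceil$ iterations contains a half-integral point, and that the constant $1/2$ is a sharp threshold. For every fixed $q$ there are polytopes in the cube, each given by a single equation, that survive $(1/2-o(1))n$ iterations and contain no point of denominator at most $q$.

## 1. Introduction

The elementary closure $P'$ of a polytope $P\subseteq\mathbb R^n$ consists of the points that satisfy $c^Tx\le\lfloor\max_{y\in P}c^Ty\rfloor$ for all $c\in\mathbb Z^n$. Put $P^{(0)}=P$ and $P^{(t+1)}=(P^{(t)})'$. Chvátal [3] proved that this sequence reaches the integer hull of $P$. The number of steps needed is the *Chvátal rank* of $P$.

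For $P\subseteq[0,1]^n$, the first polynomial bound on the rank is due to Bockmayr, Eisenbrand, Hartmann and Schulz [1]. After work of Eisenbrand and Schulz [6], Rothvoß and Sanità [8] and Del Pia [5], the worst case is known to be $\Theta(n^2)$. If $P$ has no integral point, its rank is at most $n$ [1], and an example of Chvátal, Cook and Hartmann [4] attains this bound.

The rank of that example is certified by half-integral points, as are many later lower bounds, see for instance [2]. This suggests a question. *Does large rank force a polytope to contain half-integral points?* The closest result we know is the characterization by Pokutta and Schulz [7] of the integer-empty polytopes of rank exactly $n$. It implies that, for $n\ge2$, they contain the centre of the cube.

In this paper we show that the answer changes at rank $n/2$. A polytope in the cube without half-integral points has rank at most $\lceil n/2\rceil$. On the other hand, rank $(1/2-o(1))n$ remains possible when all denominators up to any fixed bound are excluded. We do not determine the lower-order term.

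Section 2 fixes notation, and Section 3 proves the upper bound. The lower bound takes most of the work, since there are no half-integral points to protect. In Section 4 we replace them by groups of coordinates with an integral signed sum, and we show how to answer cutting planes at an average cost close to 1 in a potential of range about $n/2$. In Section 5 we transfer this strategy to a random hyperplane. As in [8], the random normal vector is useful because it has no good short approximations.

## 2. Preliminaries

The *denominator* of a rational point $x$ is the least positive integer $q$ with $qx\in\mathbb Z^n$. A point is *half-integral* if its denominator is 1 or 2. We write $\|\cdot\|$ for the Euclidean norm. The sets $P^{(t)}$ are nested, compact and convex, and we put $P^{(t)}=P$ for $t<0$.

Since $u\le\lfloor v\rfloor$ is equivalent to $\lceil u\rceil\le v$, the definition of the closure can be restated as follows (compare [2,4]).

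**Lemma 1.** *A point $x$ lies in $P^{(t+1)}$, $t\ge0$, if and only if for each $c\in\mathbb Z^n$ there is an $x'\in P^{(t)}$ with $c^Tx'\ge\lceil c^Tx\rceil$.*

We say that such an $x'$ *answers* $c$.

**Lemma 2.** *Let $P\subseteq[0,1]^n$, let $G$ be a face of the cube, and let $x\in P^{(t+1)}\cap G$ with $t\ge0$ and $x_i>0$. Then $P^{(t)}\cap G$ contains a point whose $i$th coordinate is 1.*

**Proof.** Let $\ell$ be an integral affine function that is non-negative on the cube and vanishes there exactly on $G$. Lemma 1 gives $x'\in P^{(t)}$ with $x'_i-\ell(x')\ge1$. Hence $x_i'=1$ and $\ell(x')=0$. □

## 3. Polytopes in the 0/1 cube without half-integral points

**Lemma 3.** *Let $P\subseteq[0,1]^n$ be a polytope with $P^{(t)}\neq\emptyset$, where $n/2\le t\le n$, and let $\rho=t/n$. Then the cube has a face $G$ such that $P$ contains every point of $G$ whose free coordinates lie in $[1-\rho,\rho]$.*

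**Proof.** If $P$ contains an integral point, take that vertex for $G$. Otherwise, for each face $G$ meeting $P$, let $\nu(G)$ be the largest $j$ with $P^{(j)}\cap G\ne\emptyset$. Choose $G$ to maximize $\nu(G)-\rho\dim G$, and let $m=\dim G$. Comparison with the whole cube gives $\nu(G)\ge\rho m$.

Let $c$ be a real vector on the free coordinates of $G$. By the symmetries of the cube we may assume $c_1\ge\dots\ge c_m\ge0$. By separation, it suffices to find $x\in P\cap G$ with $c^Tx\ge\rho\sum c_i$.

We construct faces $G=G_0\supset G_1\supset\cdots$ by fixing the coordinates in order. Given $G_{i-1}$, choose a point of $P^{(\nu(G_{i-1}))}\cap G_{i-1}$.

- If its $i$th coordinate is integral, fix that value. This leaves $\nu$ unchanged.
- If it is fractional and $\nu(G_{i-1})\ge1$, fix the value 1. By Lemma 2, $\nu$ drops by at most one.
- Otherwise stop.

Since $P$ has no integral point, we stop at a face $G_l$ with $\nu(G_l)=0$.

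Let $u_i$ be the number of ones among the first $i$ fixed values. Then $\nu(G_i)\ge\nu(G)-u_i$, while the choice of $G$ gives $\nu(G_i)\le\nu(G)-\rho i$. So $u_i\ge\rho i$ for $i\le l$, and also $u_l\ge\nu(G)\ge\rho m$. Every $x\in P\cap G_l$ therefore satisfies $x_1+\dots+x_i\ge\rho i$ for all $i\le m$. Summation by parts gives $c^Tx\ge\rho\sum c_i$. □

The centre of $G$ is half-integral, which gives the upper bound.

**Corollary 4.** *A polytope $P\subseteq[0,1]^n$ without half-integral points has Chvátal rank at most $\lceil n/2\rceil$.*

## 4. A rounding game in the 0/1 cube

At a half-integral point, Lemma 1 never asks us to increase $c^Tx$ by more than $1/2$. At other points it may ask for almost 1. The purpose of this section is to avoid losing this factor of two.

**The potential.** Fix constants $1\gg\delta\gg\theta\gg\tau\gg\alpha>0$, each sufficiently small in terms of its predecessors, with $1/\delta\in\mathbb Z$. Put $K=\delta^{-2}$. Constants in $O(\cdot)$ are absolute. Define
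$$d(w)=\min\{\tfrac12,\ \alpha\max\{0,\ln(\tau/w)\}\},\qquad \varphi(y)=\int_0^{|y|}(1-2d(w))\,dw,$$
and let $\omega=\tau\exp(-1/(2\alpha))$. The function $\varphi$ is convex and 1-Lipschitz, vanishes on $[-\omega,\omega]$, and has slope $\pm1$ for $|y|\ge\tau$. Its derivative is $(2\alpha/\omega)$-Lipschitz. The function $d$ is non-increasing, and
$$d(\lambda w)\ge d(w)-\alpha\ln\lambda\quad(\lambda\ge1).\tag{1}$$
Integrating gives
$$|y|\,(1-2d(|y|)-2\alpha)\le\varphi(y)\le|y|\,(1-2d(|y|)).\tag{2}$$

We use centred coordinates $y_i=x_i-\frac12$. The game is played on a finite set of coordinates, from a base point $z$ with $\omega\le|z_i|\le\tau$. Put $\gamma_i=\varphi'(z_i)$.

The *price* of coordinate $i$ in direction $\sigma\in\{\pm1\}$ is $(1-\sigma\gamma_i)/2$. It equals $d(|z_i|)$ in the direction of $z_i$, and $1-d(|z_i|)$ in the other direction. The *class* of $i$ is the larger of its two prices, rounded up to a multiple of $\delta$.

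**Configurations.** In a configuration, each coordinate has one of three roles.

- It is *idle*, with nominal value $z_i$ and charge 0.
- It is *fixed* in a direction $\sigma$, with value $\sigma/2$ and charge equal to its price in that direction.
- It belongs to a *block*.

A block consists of $h$ coordinates with signs $\sigma_i$, an integer *load* $\mu$, and a *cap* $p$. We require $1\le\mu<h$ and $\mu\equiv h\pmod 2$. The cap lies in $\delta\mathbb Z\cap[\frac12,1]$ and is at least the class of every member. The *weight* of the block is $w=\mu/(2h)$, its members have nominal values $\sigma_iw$, and its charge is
$$F(h,\mu)=\mu p-(\mu-1)d(w)\ \ge p .$$
A block is *thin* if $w\le\tau$, and *thick* otherwise. Between rounds, thick blocks have load 1. From (1) we get, for $l\ge0$,
$$F(h+l,\mu+1)-F(h,\mu)\le p-d(w)+\alpha,\tag{3}$$
and monotonicity of $d$ gives, for $\mu\ge2$,
$$F(h,\mu)-F(h-1,\mu-1)\ge p-d(w).\tag{4}$$

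The *position* $y$ is the nominal vector plus a *bias* $f$ plus a *noise* $\xi$. The noise is supported on idle coordinates, with $|\xi_i|\le\omega/4$. The bias is supported on idle coordinates and thin blocks, with $\sum\sigma_if_i=0$ on each block. By the parity condition, $\sum\sigma_ix_i$ is an integer on each block.

**Rounds.** Initially all coordinates are idle and $f=0$. In a round, an opponent names an integer vector $s$. We must change the configuration so that the *value* $s^Tx$ becomes at least the ceiling of its old value. Before and after each round, the opponent may change the noise within its bounds. We assume that every class that occurs always contains an idle coordinate with $s_i=0$.

**Lemma 5.** *There is a strategy such that, after any number $k$ of rounds, $\|y-z-\xi\|_1=O(k)$ and*
$$\sum_i\big(\varphi(y_i)-\varphi(z_i)-\gamma_i(y_i-z_i)\big)\le(1+O(\delta))k+\|\xi\|^2/\omega .$$
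*In each round it changes only coordinates that it has changed before, idle coordinates with $s_i\neq0$, and at most one further coordinate.*

**Proof.** The *gain* of a move is the increase in value, and its *cost* is the increase in total charge. A gain of 1 always suffices. The *mass* of a set of coordinates is $\sum|y_i|$ over that set. The *level* of a block member is $\sigma_is_i$. An idle coordinate is *aligned* if $s_iy_i>0$ and *opposed* if $s_iy_i<0$.

We maintain three invariants: there are at most $2K$ blocks, $\|f\|_1\le8K\tau$, and each $y_i$ lies between half and twice its nominal value. In particular, $|y_i|\le2\tau$ on idle coordinates and thin blocks.

A *dummy* is an idle coordinate with $s_i=0$, taken from the class of a member of the block it joins. We use three operations.

- To *exchange* a member of a thin block, put a dummy in its place, with the same sign and position.
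- To *release* a coordinate, make it idle if $s_i=0$. Otherwise set $y_i=0$ and put it in a temporary *pool*.
- To *close* a non-empty pool, add a dummy if its size is even, and make it a block of load 1. Its signs are those of $s$, with any sign for the dummy, and its cap is its largest class.

Closing costs at most that class. If $S=\sum_{\rm pool}|s_i|$, it gains $S/(2h)\ge0$, and this is at least $1/2$ when $S$ is odd.

Except in an exchange, bias and noise are erased on a coordinate whose role changes and on a block whose members or load change. A block that reaches $\mu=h$ is regarded as $h$ fixed coordinates. If a move ends with a thick block of load $\mu\ge2$, we fix $\mu-1$ members of highest level in their directions $\sigma_i$ and keep the rest with load 1. This does not lower the value or raise the charge.

We use the first of the following moves that applies.

*Move 1: an idle coordinate or a member of a thin block has $|s_i|\ge3$.* Fix it in the direction of $s_i$, after exchanging it if it is in a block. The gain is at least $3(\frac12-2\tau)\ge1$, and the cost is at most 1.

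From now on, thin blocks have levels in $\{-2,\dots,2\}$.

*Move 2: $K$ moves of types 3–6 have been made since the start or since the last Move 2.* Erase all bias, which loses at most 1 in value. In each thick block, fix a member of highest level in its direction if that level is positive, and release the remaining members. Release all members of thin blocks with level at most 0.

Group the other members of thin blocks by cap and level. A group of size $h$ and mass $m$ becomes a block with the same cap and signs, whose load is the least $\mu\ge2m$ with $\mu\equiv h\pmod 2$. Then close the pool. Only the erasure of the bias has lowered the value, and there are now $O(1/\delta)\le K$ blocks.

By (1), the charge of a group is at most $2m(p-d(m/h))+5$. An old thin block had charge at least $2w(p-d(w))$ per member, and $w\,d(w)$ is concave on $(0,\tau]$. So the cost so far is $O(1/\delta)$.

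While the value is too small, raise the load of a block by 2, or fix an idle coordinate with $s_i\neq 0$ in the direction of $s_i$. Each step gains at least $1/4$ and costs at most 3, so at most eight steps are made. If no step is possible, every coordinate with $s_i\ne0$ that was unfixed at the start of the round is now fixed in the direction of $s_i$. The value is then an integer no smaller than the old value, which suffices.

For the remaining moves, the *main level* $r$ of a thin block is the largest level whose members have mass at least $\theta$. A *promoter* is an aligned idle coordinate, or a level-2 member of a thin block with main level 1.

*Move 3: at least $1/\theta$ promoters are idle, or at least $1/\theta$ lie in one block.* In the first case, fix the two idle promoters with smallest $s_iy_i$ in the direction of $s$. This costs at most 1 and gains at least 1 minus their two terms $s_iy_i$. Recover these terms by scaling up the other idle promoters by a common factor.

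In the second case, exchange the promoter $i$ of least mass in that block and fix it in direction $\sigma_i$. This costs at most 1 and gains $1-2|y_i|$. Then shift mass $2|y_i|$ proportionally from the level-1 members to the other promoters of the block.

In both cases the total gain is at least 1. Only this move creates bias. It scales coordinates by factors within $1\pm3\theta$, adds at most $8\tau$ to $\|f\|_1$, and occurs at most $K$ times between erasures of all bias. This proves the invariants on $f$ and $y$.

*Move 4: in some thin block, the members below the main level have mass at least 4.* Let $T$ be the set of its other members, of nominal mass $m\ge\theta/2$. Split the block in two, keeping the cap. Give $T$ the load in $[2m+3,2m+5)$ that has the parity of $|T|$, and give the remaining load to the rest. Both loads are admissible, as $|T|\ge m/\tau$.

Nominal mass at least $3/2$ moves to strictly higher levels, so the gain is at least 1. By (1), the cost is at most $d(w)+O(\alpha/\theta)\le1$.

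*Move 5: the opposed idle coordinates have mass at least 1.* Release a subset of them with mass in $[1,2]$ and close the pool. The gain is at least 1 and the cost at most 1.

*Move 6: all other cases.* Release all idle coordinates with $s_i\ne0$. Keep each block whose members all have the same level, and treat the other blocks as follows.

- (a) If the block is thick, fix a member of highest level in its direction and release the rest.
- (b) If it is thin and has no positive level, release all members.
- (c) If it is thin, has a positive level and has $r\le0$, proceed as in (a).
- (d) If it is thin with $r\ge1$, release the members not on level $r$, and one more if parity requires it. Keep the load.

Steps (a)–(c) do not raise the charge, and (b) lowers it by at least $1/2$. In (d), nominal mass at most 5 is released and at least $\theta/4$ stays. So the weight grows by a factor $O(1/\theta)$ and the charge by $O(\alpha/\theta)$. The total cost so far is at most $\delta$.

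Let $v$ be the current value. All blocks and fixed coordinates now contribute integers to it, so $2v\equiv S\pmod2$. Closing the pool would therefore reach $\lceil v\rceil$.

The old value is $v+X-Y$. Here $X$ is the sum of $s_iy_i$ over the idle promoters and of $|y_i|$ over the other promoters, all taken in the old position. The quantity $Y$ is a sum of non-negative terms, which include:

- at least $|y_i|$ for each opposed idle coordinate;
- at least $\tau$ for each block of type (a);
- at least $|y_i|$ for each member below the main level in a block of type (d).

For type (c), non-negativity holds because the block contributed at most $3\theta$ to $s^Ty$ and its fixed member now contributes at least $1/2$.

Let $y^*\le2\tau$ be the largest mass of a promoter, or 0 if there is none. Since Move 3 does not apply, $X\le6Ky^*/\theta=O(K\tau/\theta)$, which is as small as we please. If the old value is at most $\lceil v\rceil$, we close the pool and are done.

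Otherwise $v$ is an integer, $Y<X$, and we must reach $v+1$. Put $D=d(y^*)$. From $Y<X$ and (1) we obtain three facts.

- (i) Each formerly idle coordinate in the pool had mass at most $X$, so its class is at most $1-D+2\delta$.
- (ii) Each block of type (d) had weight at most $2X$, so $d(w)\ge D-\delta$ both before and after step (d).
- (iii) If type (a) occurred, then $X\ge\tau$, so $D\le\delta$.

Take a promoter $i^*$ of mass $y^*$ out of the pool and fix it in the direction of $s$. If it came from a block, lower the load of that block by one and release one member, or all members if the load was 1. This *promotion* gains at least $1/2$. It costs at most $D+\delta$, using (4) in the block case, and it costs nothing if the load was 1. The new value $v'$ again satisfies $2v'\equiv S\pmod 2$ for the new pool, so it remains to reach $\lceil v'\rceil$.

Closing the pool does this. The total cost is then at most $1+O(\delta)$ in each of four situations: the load was 1; type (b) occurred; type (a) occurred; or all classes in the pool are at most $1-D+2\delta$.

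Suppose that none of these holds. By (i), the largest class in the pool belongs to a former member of a block $B$ of type (d). So the cap of $B$ is at least every class in the pool.

If $B$ has main level 1, we merge the pool into $B$ instead of closing it. We use the signs of $s$, add a dummy if the pool is even, and raise the load from $\mu$ to $\mu+1$. If $B$ had $h$ members and $l$ are added, its contribution to $s^Ty$ changes from $\mu/2$ to
$$\frac{(\mu+1)(h+S)}{2(h+l)}.$$
Always $S\ge l-1$, and $S\ge l$ when $S$ is odd, so we reach $\lceil v'\rceil$. By (3) and (ii), the merge costs at most $1-D+2\delta$.

If $B$ has main level 2, we return to the configuration at the start of the round. Fix $i^*$ in the direction of $s$, and if it lies in a block, remove it and lower that block's load by one. Then add a dummy to $B$ and raise the load of $B$ by one. For each block involved, the contribution to $s^Ty$ is within $O(X+\tau)$ of $r\mu/2$ both before and after the change, with $\mu$ its load at that time. So the gain is at least $3/2-O(X+\tau)\ge1$. By (3), (4) and (ii), the cost is at most $1+O(\delta)$.

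*Accounting.* Move 1 adds no block and Moves 3–6 add at most one each, so there are never more than $2K$ blocks. Move 2 occurs at most $k/K$ times. The total charge after $k$ rounds is therefore at most $(1+O(\delta))k$.

The number of fixed coordinates plus the total load grows by $O(1/\delta)$ in Move 2 and by at most 2 in any other move. In each round, the coordinates that cease to be idle have $\sum|z_i|\le5$. Hence $\|y-z-\xi\|_1=O(k)$.

Consider the sum in the lemma. Removing the bias changes it by at most $2\|f\|_1\le\delta k$. The idle coordinates then contribute at most $\|\xi\|^2/\omega$. By (2), any other coordinate contributes at most $\varphi(y_i)-\gamma_iy_i+2\alpha|z_i|$. Again by (2), $\varphi(y_i)-\gamma_iy_i$ is at most the price for a fixed coordinate, and its sum over a block is at most $\mu(p-d(w))\le F(h,\mu)$. The lemma follows. □

## 5. A matching lower bound

Throughout this section, $q\ge2$ and $0<\varepsilon<1/4$ are fixed. We first choose the equation.

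**Lemma 6.** *There is an $\eta\in(0,\frac12)$ such that for all large $n$ there exist $a\in\mathbb Z_{>0}^n$ and $b\in\mathbb Z$ with the following properties.*

1. *$\max a_i\le2\min a_i$ and $|b-\frac12\sum a_i|\le\max a_i$.*
2. *No point of $[0,1]^n$ of denominator at most $q$ satisfies $a^Tx=b$.*
3. *If $\lambda\in\mathbb R$ and $\lambda a_i$ is within $\eta$ of an integer for at least $\varepsilon n/2$ indices $i$, then some integer $l$ satisfies $|\lambda-l|\,a_i\le1/10$ for all $i$.*

**Proof.** Choose $\rho\in(0,1)$ with $4(q+2)\rho^{\varepsilon/2}\le1$. Let $W=\lceil2/\rho\rceil!$, let $\eta$ be small in terms of $\rho$, and let $Q=(q+2)^n$. Draw $u_0,\dots,u_n$ independently and uniformly from $U=\{Q,\dots,2Q-1\}$, and put
$$a_i=1+Wu_i,\qquad b=\Big\lfloor\tfrac12\sum a_i\Big\rfloor+u_0.$$
Property 1 always holds. Property 2 fails with probability at most $q(q+1)^n/Q=o(1)$.

Call $u\in U$ a *hit* for $\lambda$ if $\lambda(1+Wu)$ is within $2\eta$ of an integer. We claim that a $\lambda$ with at least $\rho Q$ hits is within $1/(100WQ)$ of an integer.

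Two of its hits differ by some $m$ with $1\le m\le2/\rho$. So $\lambda=l/(Wm)+\beta$ with $l\in\mathbb Z$ and $h=|\beta|Wm\le4\eta$. Put $T=|\beta|WQ$. Along each residue class of $u$ modulo $m$, the numbers $\lambda(1+Wu)$ form, modulo 1, a progression of step $\pm h$ and span at most $T$. If $h>0$, such a class has at most $8\eta(T+2)/h$ hits. Summing over the classes gives $\rho\le8\eta(T+2)/T$, so $T\le32\eta/\rho$. This bound is trivial if $h=0$.

For a hit $u$, the number $l(1+Wu)/(Wm)$ is now within $2\eta+2T<1/(Wm)$ of an integer, so it is an integer. Since $m$ divides $W$, the number $1+Wu$ is coprime to $Wm$. Thus $Wm$ divides $l$, and the claim follows from $|\beta|=T/(WQ)$.

Take a grid in $[0,1]$ with spacing at most $\eta/(2WQ)$ and $O(WQ/\eta)$ points. Consider the grid points with fewer than $\rho Q$ hits. The probability that, for one of them, at least $\varepsilon n/2$ of $u_1,\dots,u_n$ are hits is at most
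$$O(WQ/\eta)\,2^n\rho^{\varepsilon n/2}=o(1).$$
Outside this event, property 3 follows by applying the claim to the grid point nearest to $\lambda$ modulo 1. □

Let
$$P=\{x\in[0,1]^n\mid a^Tx=b\},\qquad\Phi(x)=\sum_{i=1}^n\varphi(x_i-\tfrac12),$$
where the parameter $\delta$ of Section 4 is sufficiently small in terms of $\varepsilon$.

**Lemma 7.** *Let $n$ be large, let $\beta\le(\frac12-\varepsilon)n$, and let $t\ge1$. Suppose that for every $k\ge1$, all points of $P$ with $\Phi\le\beta+(1+\varepsilon)k$ lie in $P^{(t-k)}$. Then all $x\in P$ with $\Phi(x)\le\beta$ lie in $P^{(t)}$.*

**Proof.** We write $x$ as a convex combination of points with the following property: for some $k\ge1$, any $k$ successive integer vectors can be answered within $P$, ending with $\Phi\le\beta+(1+\varepsilon)k$. Lemma 1 and convexity then give the result.

*The base point.* Put $z_i=x_i-\frac12$. Let the coordinates with $|z_i|<\omega$ vary in $[-\omega,\omega]$. Let those with $|z_i|>\tau$ vary in absolute value over $[\tau,\frac12]$, keeping their signs. On this box $\Phi$ is affine. The section of the box on which $a^Tx$ and $\Phi$ keep their values has vertices with at most two coordinates strictly inside their intervals. We may assume that $x$ is such a vertex.

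Then all but at most two coordinates outside $J=\{i\mid\omega\le|z_i|\le\tau\}$ are integral. Since $\varphi(\frac12)\ge\frac12-\tau$, we have $|J|\ge\varepsilon n$. Define $\gamma$ and the classes on $J$ as in Section 4.

*A gap between scales.* Regard $a$ and $\gamma$ as vectors in $\mathbb R^J$. Let $\kappa(L)$ be the infimum of 4 and of all $\kappa\ge\eta/4$ for which
$$\|c-\lambda a-\kappa\gamma\|\le L\quad\text{for some }c\in\mathbb Z^J,\ \lambda\in\mathbb R .$$
This function is non-increasing, with values in $[\eta/4,4]$. Take a rapidly increasing sequence of scales that does not depend on $n$ or $x$. Among its first $O(1/\delta+\ln(1/\eta))$ terms there are consecutive ones $L<L'$ such that:

- $\kappa(L')>\frac34\kappa(L)$;
- neither $\operatorname{dist}(\gamma,\mathbb Ra)$ nor the size of any class lies in $(L,L']$.

Below we choose $N\ll k\ll R$ successively in terms of $L$ and the fixed constants, and we put $M=N+(k+1)(4R^2+1)$. The sequence grows so fast that $L'$ is as large as needed in terms of these numbers. Finally, $n$ is large in terms of $L'$.

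Define $g\in\mathbb R^J$ according to three cases.

- *Case 1: $\operatorname{dist}(\gamma,\mathbb Ra)\le L$.* Let $g$ be the projection of $\gamma$ onto $\mathbb Ra$.
- *Case 2: this distance exceeds $L'$ and $\kappa(L)<4$.* Choose $c^*,\lambda^*,\kappa^*$ as in the definition of $\kappa(L)$, with $\kappa^*<2\kappa(L')$. Let $g=(c^*-\lambda^*a)/\kappa^*$.
- *Case 3: this distance exceeds $L'$ and $\kappa(L)=4$.* Let $g=\gamma$. Here $\kappa(L')>3$.

In all cases $\|g-\gamma\|\le4L/\eta$.

Let $E$ consist of the fractional coordinates outside $J$, the coordinates with $|g_i-\gamma_i|>\delta$, and the classes of size at most $L$. Then $|E|\le N$ for a suitable $N=N(L)$. Put $J_0=J\setminus E$. In the expressions $g^Tx$ and $c^{*T}x$, the sum is taken over $J_0$ only.

*Small corrections.* Let $I\subseteq J_0$ with $|J\setminus I|\le M$. If $\lambda a$ is the projection of $g$ onto $\mathbb Ra$ in $\mathbb R^I$, then $|\lambda a_i|\le4$ for all $i$. In Cases 2 and 3, the distance from $g$ to $\mathbb Ra$ in $\mathbb R^I$ is therefore at least $L'-4L/\eta-5\sqrt M\ge L'/2$. So in these cases there is a vector $\zeta_I$ supported on $I$ with
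$$a^T\zeta_I=0,\qquad g^T\zeta_I=1,\qquad\|\zeta_I\|\le2/L'.$$

Consequently, after any change of at most $M$ coordinates of $J_0$ within $[0,1]$, we can restore both $a^Tx$ and $g^Tx$ by a correction on $I$ of norm at most $1/R$. We first add a multiple of $a|_I$, of norm $O(M/\sqrt{|I|})$ and $\ell_1$-norm $O(M)$. This suffices in Case 1. In the other cases we then add $O(M)$ times $\pm\zeta_I$. In Case 2, this also restores $c^{*T}x$.

*The starting position.* Write the restriction of $x$ to $E$ as a convex combination of 0/1 vectors. For each of them, restore $a^Tx=b$ by adding a multiple of $a|_{J_0}$. These corrections average to zero. In Case 2, move each resulting point along $\pm\zeta_{J_0}$ to the two nearest integral values of $c^{*T}x$.

Thus $x$ is a convex combination of points of $P$ that are integral outside $J_0$ and, in Case 2, have $c^{*T}x\in\mathbb Z$. At each of them, $g^Tx$ has changed by $O(N+1/\eta)$. Each is an initial position of the game on $J_0$ with base point $z$ and noise of norm at most $2/R$.

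*Answering a vector.* Let $c\in\mathbb Z^n$ be given, and let $I$ be the current set of idle coordinates. On $I$, write
$$c=\lambda a+\kappa g+e,$$
with $e$ orthogonal to $a$ and $g$, and with $\kappa=0$ in Case 1. Two situations are handled by the noise alone.

- If $\|e\|\ge R$, add $e/\|e\|^2$. This raises $c^Tx$ by 1 and preserves $a^Tx$ and $g^Tx$.
- If $\|e\|<R$, Case 3 holds and $|\kappa|\ge3$, add $\operatorname{sign}(\kappa)\zeta_I$. This raises $c^Tx$ by at least 1, preserves $a^Tx$, and raises $g^Tx$ by at most 1.

Otherwise $\|e\|<R$, and we may assume $|\kappa|<\kappa(L')$. In Case 2 this is achieved by subtracting an integer multiple of $c^*|_{J_0}$ from $c$, so that $|\kappa|\le\kappa^*/2$. This is harmless because $c^{*T}x$ is a constant integer.

Extend $c|_I$ to $J$ by rounding the numbers $\lambda a_i+\kappa\gamma_i$. The result is an integer vector within $R+16L/\eta+\sqrt M\le L'$ of $\lambda a+\kappa\gamma$. The definition of $\kappa(L')$, applied to this vector or its negative, forces $|\kappa|<\eta/4$.

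Hence $\lambda a_i$ is within $\eta$ of $c_i$ for all but $4R^2/\eta^2$ indices in $I$. Lemma 6 gives an integer $l$ such that $s=c-la$ satisfies $|s_i-e_i|\le1/2$ on $I$. So $s$ has at most $4R^2$ non-zero entries on $I$.

Since $a^Tx=b$ and the coordinates outside $J_0$ are integral, it suffices to answer $s|_{J_0}$. We do so by Lemma 5. Then we restore $a^Tx$ and $g^Tx$ by a correction on the idle coordinates with $s_i=0$, which counts as noise.

During $k$ answers, the set $E$ and the coordinates changed by the strategy or lying in the support of $s|_I$ number at most $M$. So the corrections exist. Dummies exist as well, because every class meeting $J_0$ has more than $L'$ members in $J$. The noise has norm at most $(k+2)/R\le\omega/4$. All answers lie in $P$.

*The increase of $\Phi$.* Let $y$ be the final position. With all sums over $J_0$, the total increase of $\Phi$ is at most
$$N+\sum_i\big(\varphi(y_i)-\varphi(z_i)-\gamma_i(y_i-z_i)\big)+(\gamma-g)^T(y-z)+g^T(y-z).$$
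Suppose that $k_1$ of the $k$ answers used Lemma 5. The second term is then at most $(1+O(\delta))k_1+1$. The third is at most
$$\delta\|y-z-\xi\|_1+\|\gamma-g\|\,\|\xi\|\le O(\delta k)+1.$$
The fourth is at most $k-k_1+O(N+1/\eta)$. For $k\ge(N+1/\eta)/\delta$, the total is at most $(1+O(\delta))k\le(1+\varepsilon)k$. □

Our main result follows.

**Theorem 8.** *Fix $q\ge2$. The largest Chvátal rank of a polytope $P\subseteq[0,1]^n$ containing no point of denominator at most $q$ is at most $\lceil n/2\rceil$, and it is $(1/2-o(1))n$ as $n\to\infty$. The lower bound is attained by intersections of the cube with one rational hyperplane.*

**Proof.** The upper bound is Corollary 4.

For the lower bound, take the polytope $P$ above. By Lemma 6 it has no point of denominator at most $q$. Lemma 7 and induction on $t$ show that $P^{(t)}$ contains every $x\in P$ with
$$\Phi(x)+(1+\varepsilon)t\le(\tfrac12-\varepsilon)n .$$
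The point of $P$ with all coordinates equal has $|x_i-\frac12|\le2/n\le\omega$, so $\Phi$ vanishes there. Hence $P^{(t)}\neq\emptyset$ for all $t\le(\frac12-\varepsilon)n/(1+\varepsilon)$. The rank of $P$ is therefore at least $(\frac12-2\varepsilon)n$ for all large $n$, and $\varepsilon$ was arbitrary. □

## References

[1] A. Bockmayr, F. Eisenbrand, M. Hartmann, A.S. Schulz, On the Chvátal rank of polytopes in the 0/1 cube, Discrete Appl. Math. 98 (1999) 21–27.

[2] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, T. Pitassi, Rank bounds and integrality gaps for cutting planes procedures, Theory Comput. 2 (2006) 65–90.

[3] V. Chvátal, Edmonds polytopes and a hierarchy of combinatorial problems, Discrete Math. 4 (1973) 305–337.

[4] V. Chvátal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455–499.

[5] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210, 2026.

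[6] F. Eisenbrand, A.S. Schulz, Bounds on the Chvátal rank of polytopes in the 0/1-cube, Combinatorica 23 (2003) 245–261.

[7] S. Pokutta, A.S. Schulz, Integer-empty polytopes in the 0/1-cube with maximal Gomory–Chvátal rank, Oper. Res. Lett. 39 (2011) 457–460.

[8] T. Rothvoß, L. Sanità, 0/1 polytopes with quadratic Chvátal rank, Oper. Res. 65 (2017) 212–220.
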